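# A short proof of the representer theorem for mixed hard/soft pointwise constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short, self-contained proof is given of the representer theorem of Gnecco, Gori, Melacci, and Sanguineti for learning with hard and soft pointwise constraints. First, a linear identity determines the total reaction at each constrained point. Then, the multipliers are defined as coordinates of this reaction in a basis of $\mathbb R^n$, and a single first-order expansion gives all their properties. Neither a multiplier rule nor an implicit or inverse function theorem is invoked. The theorem is obtained in full, for local minimizers, nonlinear constraints, and seminorm regularization. Two of its hypotheses turn out to be unnecessary.

**Index Terms**—Representer theorems, pointwise constraints, constraint reactions, Lagrange multipliers, Green's functions.

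## I. INTRODUCTION

Prior knowledge on a learning task often consists of rules that must hold exactly at finitely many points, whereas labeled examples need only be fitted approximately. Gnecco, Gori, Melacci, and Sanguineti studied this situation in [1], with Sobolev hypothesis spaces and differential regularizers. Their main result [1, Theorem IV.1] states that a local minimizer solves an Euler-Lagrange equation with point sources, whose coefficients are combinations of the gradients of the constraints and of the loss. On $\mathbb R^d$, this yields a finite expansion in translates of a Green's function.

The wider theory of support constraint machines was developed by the same authors in [2]. In [3], they obtained the solution for linear bilateral constraints as a limit of penalized solutions. Finite kernel expansions go back to spline theory [4]. A general version, proved by orthogonal projection, is in [5], and a recent treatment of convex problems with operator regularization is in [6]. Projection alone, however, does not relate the coefficients of the expansion to the gradients of nonlinear constraints, nor does it give their signs.

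The proof in [1] constructs a vector-valued auxiliary function for each of the $M$ hard constraints, subject to support and non-singularity conditions. For every test function, it applies the Lagrange multiplier theorem to a problem in $M+1$ variables. It then inverts a block matrix to show that the multipliers do not depend on the test function. Inequalities require a second pass, based on the Karush-Kuhn-Tucker theorem.

One could instead quote a Karush-Kuhn-Tucker theorem in normed spaces, but this moves the work into the quoted result. The short proof of that result by May [7], which is the argument closest to ours, builds two biorthogonal families. It applies the inverse function theorem twice: once in a proof by contradiction that multipliers exist, and once to find their signs.

Here we find the reactions before the multipliers. One scalar cutoff per point, chosen without reference to the constraint functions, reduces the first variation to one vector of $\mathbb R^n$ per point. The multipliers are then coordinates of that vector. They are independent of the test function by definition, different points never interact, and equalities and inequalities are handled together. Beyond the Sobolev embedding needed to state the problem, the Euler-Lagrange equation requires only linear algebra, first-order calculus, and the existence of a minimum of a continuous coercive function on $\mathbb R^n$.

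The individual devices are not new. Localized variations are used in [1], and splitting off a function that vanishes on the data underlies [4]–[6]. Taking active constraints as local coordinates is classical in nonlinear programming [8], and signs are obtained in [7] by releasing one constraint at a time. Our only lemma is proved by a finite-dimensional form of the argument of Ekeland and Ioffe [9], [10]. The contribution is their combination into a direct proof.

Section II fixes the setting, and Section III states the theorem. Section IV records two by-products of the proof, Section V gives an example, and Section VI concludes. All proofs are in the Appendix.

## II. FORMULATION OF THE LEARNING PROBLEM

As in [1], let $\mathcal X$ be $\mathbb R^d$ or a bounded connected open subset with Lipschitz boundary. Fix an integer $k>d/2$ and let $\mathcal F:=W^{k,2}(\mathcal X)^n$, with its Sobolev norm. Elements of $\mathcal F$ are identified with their continuous representatives, and point evaluations are bounded on $\mathcal F$ [11, Chapter 4].

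Let $P_0,\dots,P_{l-1}$ be differential operators of order at most $k$ with constant real coefficients. Put $L:=\sum_r P_r^*P_r$, where the star denotes the formal adjoint. Given $\gamma_1,\dots,\gamma_n>0$, write $\gamma Lf$ for the vector with components $\gamma_jLf_j$.

The soft constraints are given by a finite set $\mathcal X_S=\{\tilde x^{(\kappa)}\}\subset\mathcal X$, labels $\tilde y^{(\kappa)}\in\mathbb R^n$, a loss $V:\mathbb R^n\times\mathbb R^n\to[0,+\infty]$, and a weight $\mu\ge0$. The objective is

$$
\mathcal E(f):=\frac12\sum_{j,r}\gamma_j\int_{\mathcal X}(P_rf_j)^2\,dx+\frac{\mu}{|\mathcal X_S|}\sum_\kappa V\big(f(\tilde x^{(\kappa)}),\tilde y^{(\kappa)}\big), \tag{1}
$$

where the last term is omitted if $\mathcal X_S$ is empty. No coercivity is assumed.

The hard constraints are imposed on a finite set $\mathcal X_H=\{x^{(h)}\}\subset\mathcal X$. At $x^{(h)}$ there are $m_h$ of them. For $i=1,\dots,m_h$, the $i$-th one is either bilateral or unilateral, that is,

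$$
\phi_i\big(x^{(h)},f(x^{(h)})\big)=0\qquad\text{or}\qquad\phi_i\big(x^{(h)},f(x^{(h)})\big)\ge0, \tag{2}
$$

with $\phi_i\in C^1(\mathcal X\times\mathbb R^n)$. A function is *feasible* if it satisfies all of them. A constraint is *active* at a feasible function if it holds with equality.

**Problem LMPC** (Learning with Mixed hard/soft Pointwise Constraints [1]). Find a local or global minimizer $f^o$ of $\mathcal E$ on the feasible subset of $\mathcal F$.

## III. THE REPRESENTER THEOREM FOR PROBLEM LMPC

Let $\nabla_f$ denote the gradient with respect to the argument occupied by $f$. For a local minimizer $f^o$, put

$$
a_i^{(h)}:=\nabla_f\phi_i\big(x^{(h)},f^o(x^{(h)})\big),\qquad s^{(\kappa)}:=\frac{\mu}{|\mathcal X_S|}\nabla_fV\big(f^o(\tilde x^{(\kappa)}),\tilde y^{(\kappa)}\big).
$$

As in [1], the statement involves the gradient of the loss. Accordingly, we assume that each $V(\cdot,\tilde y^{(\kappa)})$ is finite near $f^o(\tilde x^{(\kappa)})$ and differentiable at that point. The Dirac distribution at the origin is denoted by $\delta$.

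**Theorem III.1 (Representer theorem).** *Let $f^o$ be a local minimizer for Problem LMPC. Suppose that, for each $h$, the vectors $a_i^{(h)}$ of the constraints active at $f^o$ are linearly independent. Then there are real numbers $\lambda_i^{(h)}$ with the following properties.*

*(i) In the sense of distributions on $\mathcal X$,*

$$
\gamma Lf^o+\sum_h\sum_{i=1}^{m_h}\lambda_i^{(h)}a_i^{(h)}\,\delta(\cdot-x^{(h)})+\sum_\kappa s^{(\kappa)}\,\delta(\cdot-\tilde x^{(\kappa)})=0. \tag{3}
$$

*(ii) Define*

$$
\omega_i^H:=-\sum_{h:\,m_h\ge i}\lambda_i^{(h)}a_i^{(h)}\,\delta(\cdot-x^{(h)}),\qquad\omega_\kappa^S:=-s^{(\kappa)}\,\delta(\cdot-\tilde x^{(\kappa)}),
$$

*and $\omega:=\sum_i\omega_i^H+\sum_\kappa\omega_\kappa^S$. If $\mathcal X=\mathbb R^d$ and $g\in W^{k,2}(\mathbb R^d)$ satisfies $Lg=\delta$, then*

$$
f_j^o=\gamma_j^{-1}\,g*\omega_j,\qquad j=1,\dots,n, \tag{4}
$$

*where $\omega_j$ is the $j$-th component of $\omega$.*

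*(iii) The multiplier of each unilateral constraint is non-positive, and it is zero if the constraint is inactive at $f^o$.*

**Remark III.2.** The hypothesis in [1] is that the Jacobian of the active constraints at each point has a non-singular square submatrix containing all its rows. This is equivalent to the independence assumed above. So, taking all constraints bilateral gives parts (i) and (ii) of [1, Theorem IV.1], and taking all of them unilateral gives its part (iii). The combination of both kinds, mentioned in [1, Remark IV.3], is covered too. We do not need the assumptions of [1] that $\mathcal X_H\cap\mathcal X_S=\emptyset$ and that $L$ is invertible.

## IV. CONSTRAINT REACTIONS

In the terminology of [1], $\omega_i^H$ and $\omega_\kappa^S$ are the *reactions* of the constraints. Part (i) of the next proposition recovers their uniqueness [1, Proposition V.2]. Part (ii) is the counterpart, for local minimizers, of the classical finite expansion [4], [5].

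**Proposition IV.1.** *(i) In Theorem III.1, the multipliers are uniquely determined by $f^o$.*

*(ii) Let the functions $\phi_i$ and the loss $V$ be arbitrary, with no smoothness or independence assumption. If $f^o$ is a local minimizer with $\mathcal E(f^o)<\infty$, then each $Lf_j^o$ is a linear combination of Dirac distributions centered at points of $\mathcal X_H\cup\mathcal X_S$.*

## V. A CASE STUDY

Take $\mathcal X=\mathbb R$, $n=k=\gamma_1=1$, $P_0f=f$, $P_1f=f'$, $\mathcal X_H=\{0\}$, and $\mathcal X_S=\emptyset$. Then $Lf=f-f''$ and $g(x)=\frac12e^{-|x|}$. A function with $f(0)=u$ has the form $2ug+\eta$ with $\eta(0)=0$, and $\mathcal E(f)=u^2+\mathcal E(\eta)$.

Under the constraint $(u-1)(u+2)\ge0$ there are two local minimizers $2ug$, with $u=1$ and $u=-2$. Only the first is global. In both cases the reaction is $2u\delta$ and the constraint gradient is $2u+1$. The multiplier $-2u/(2u+1)$ equals $-2/3$ and $-4/3$, respectively.

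Under the constraint $(u-1)^2=0$, the minimizer is $2g$ and $Lf^o=2\delta$, in agreement with Proposition IV.1(ii). The constraint gradient vanishes, so no multiplier satisfies (3). Hence the independence hypothesis cannot simply be dropped.

## VI. DISCUSSION

The proof separates two statements that are established together in [1]. The concentration of $Lf^o$ on the examples is a linear fact, which holds because the constraints and the loss see only finitely many values of $f$. The decomposition of each point source along the constraint gradients is a fact about $\mathbb R^n$. Smoothness and independence of the constraints are needed only for this second statement, and only at one point at a time.

## APPENDIX: TECHNICAL LEMMA AND PROOFS

We write $|\cdot|$ for the Euclidean norm and $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$. The following lemma is a weak form of the inverse function theorem, and it has a direct proof.

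**Lemma A.1.** *Let $\Psi\in C^1(\mathbb R^n,\mathbb R^n)$, with $\Psi(0)=0$ and $D\Psi(0)$ invertible. For all sufficiently small $w$, the equation $\Psi(v)=w$ has a solution with $|v|=O(|w|)$.*

**Proof.** Choose $\sigma,\rho>0$ such that $|D\Psi(v)^{\mathsf T}y|>\sigma$ whenever $|v|\le\rho$ and $|y|=1$. For $|w|\le\sigma\rho$, let $v$ minimize the continuous coercive function $|\Psi(v)-w|+\sigma|v|$ on $\mathbb R^n$. Comparison with $0$ gives $|v|\le|w|/\sigma\le\rho$. If $\Psi(v)\ne w$, the first summand has gradient $D\Psi(v)^{\mathsf T}y$ at $v$, with $y$ a unit vector. Moving against this gradient lowers the first summand at a rate greater than $\sigma$ and raises the second at a rate at most $\sigma$. This contradicts minimality. ∎

**Proof of Theorem III.1.** Expanding the squares in (1) and differentiating the loss gives

$$
\mathcal E(f^o+\eta)-\mathcal E(f^o)=\ell(\eta)+o(\|\eta\|_{\mathcal F}), \tag{5}
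$$

where $\ell$ is the linear functional

$$
\ell(\eta):=\sum_{j,r}\gamma_j\int_{\mathcal X}P_rf_j^o\,P_r\eta_j\,dx+\sum_\kappa s^{(\kappa)}\cdot\eta(\tilde x^{(\kappa)}). \tag{6}
$$

*Step 1: the reactions.* If $\eta\in\mathcal F$ vanishes on $\mathcal X_H$, then $f^o+t\eta$ is feasible for every real $t$. So $\ell(\eta)=0$, by (5) and local minimality.

For each $h$, choose a scalar function $b_h\in C_c^\infty(\mathcal X)$ equal to $1$ at $x^{(h)}$ and to $0$ at the other points of $\mathcal X_H$. Define $c_h\in\mathbb R^n$ by $c_h\cdot v=\ell(b_hv)$ for $v\in\mathbb R^n$. For every $\eta\in\mathcal F$, the function $\eta-\sum_hb_h\,\eta(x^{(h)})$ vanishes on $\mathcal X_H$. Therefore

$$
\ell(\eta)=\sum_hc_h\cdot\eta(x^{(h)}). \tag{7}
$$

*Step 2: the multipliers.* Fix $h$, and number the constraints at $x^{(h)}$ so that the active ones are $1,\dots,p$ (possibly $p=0$). Put

$$
\psi_i(v):=\phi_i\big(x^{(h)},f^o(x^{(h)})+v\big),\qquad i\le p.
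$$

The gradients $\nabla\psi_i(0)=a_i^{(h)}$ are independent. Choose linear functions $\psi_{p+1},\dots,\psi_n$ whose gradients complete them to a basis of $\mathbb R^n$, and expand

$$
c_h=-\sum_{i=1}^n\beta_i\nabla\psi_i(0).
$$

Let $\Psi:=(\psi_1,\dots,\psi_n)$. Then $\Psi(0)=0$, the matrix $D\Psi(0)$ is invertible, and $c_h\cdot v=-\beta\cdot\Psi(v)+o(|v|)$.

Fix $i\le n$. For small $t$, Lemma A.1 gives $v_t=O(|t|)$ with $\Psi(v_t)=te_i$. By (5),

$$
\mathcal E(f^o+b_hv_t)-\mathcal E(f^o)=-\beta_it+o(|t|). \tag{8}
$$

The function $f^o+b_hv_t$ agrees with $f^o$ at the other points of $\mathcal X_H$. At $x^{(h)}$, the inactive constraints remain satisfied for small $t$ by continuity, and the values of the active ones are the first $p$ entries of $te_i$. Local minimality and (8) now give the following.

- If $i>p$, the function is feasible for small $t$ of either sign, so $\beta_i=0$.
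- If $i\le p$ and the $i$-th constraint is unilateral, the function is feasible for small $t>0$, so $\beta_i\le0$.

Set $\lambda_i^{(h)}:=\beta_i$ for the active constraints and $\lambda_i^{(h)}:=0$ for the inactive ones. Then (iii) holds, and

$$
c_h=-\sum_{i=1}^{m_h}\lambda_i^{(h)}a_i^{(h)}. \tag{9}
$$

For $\eta\in C_c^\infty(\mathcal X,\mathbb R^n)$, the first sum in (6) equals $\langle\gamma Lf^o,\eta\rangle$, by the definition of distributional derivatives. Substituting (9) into (7) thus gives (3), which proves (i).

*Step 3: the Green's function.* Equation (3) reads $\gamma Lf^o=\omega$. Since $g*\omega_j$ is a finite combination of translates of $g$, the function $u:=f_j^o-\gamma_j^{-1}g*\omega_j$ lies in $W^{k,2}(\mathbb R^d)$, and $Lu=0$. Let $q$ be the polynomial symbol of $L$. Taking Fourier transforms in $Lg=\delta$ and $Lu=0$ gives $q\hat g=1$ and $q\hat u=0$ almost everywhere. Hence $\hat u=\hat g\,q\hat u=0$ almost everywhere. As $u$ is continuous, it vanishes identically, which proves (ii). ∎

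**Proof of Proposition IV.1.** (i) Testing (3) with $b_hv$, $v\in\mathbb R^n$, gives (9), where $c_h$ does not depend on the multipliers. The inactive multipliers are zero and the active gradients are independent, so (9) determines the multipliers.

(ii) Let $Z:=\mathcal X_H\cup\mathcal X_S$, and let $\ell_0(\eta)$ be the first sum in (6). If $\eta$ vanishes on $Z$, then $f^o+t\eta$ is feasible and has the same loss as $f^o$. The objective changes by $t\ell_0(\eta)+O(t^2)$, so $\ell_0(\eta)=0$. The decomposition in Step 1, with $Z$ and $\ell_0$ in place of $\mathcal X_H$ and $\ell$, gives $\ell_0(\eta)=\sum_{z\in Z}c_z\cdot\eta(z)$ for all $\eta\in\mathcal F$. Hence $\gamma Lf^o=\sum_{z\in Z}c_z\,\delta(\cdot-z)$. ∎
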